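# Primal and Dual Fat-Shattering Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fat-shattering dimension of a function class and that of its dual are both functions of the scale, which we call profiles. We ask which pairs of profiles occur. For arbitrary $[0,1]$-valued classes, the known Assouad-type inequality is essentially the only restriction: if two profiles satisfy it at all pairs of scales and in both directions, then, after adding $2$ to each, a single class attains them exactly at every scale below $1/2$. For convex classes the inequality can be improved, and we determine how far. If the primal dimension at some scale is at most $d\ge1$, the largest possible dual dimension at the same scale is $2^{d+2}-4$. For two different scales we find the optimal base of the exponential. We also characterize, up to constant factors in scale and value, the pairs of finite profiles of convex $[0,1]$-valued classes. In particular, for a convex class, primal dimension $O(\gamma^{-a})$ with $a<2$ forces dual dimension $O(\gamma^{-2a/(2-a)})$. This exponent is optimal, and for $a\ge2$ the dual dimension can be exponential.

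## 1 Introduction

The fat-shattering dimension [9] plays the role of the VC-dimension for real-valued functions. We write a function class as a matrix $A$ with one row per function and one column per point of the domain, so that the dual class is the transpose $A^\top$. The fat-shattering dimensions of $A$ and $A^\top$ at scale $\gamma$ are denoted by $P_\gamma(A)$ and $P^*_\gamma(A)$. Both appear, for instance, in bounds for sample compression [8].

For Boolean matrices, Assouad [4] proved that $\mathrm{VC}^*(A)\le 2^{\mathrm{VC}(A)+1}-1$. Kleer and Simon [10] studied the analogous question for multi-valued matrices. For entries in $[0,1]$, the argument behind their upper bound gives

$$P^*_\gamma(A)\le\Big\lceil\frac{1-2\gamma}{2(\gamma-\delta)}\Big\rceil\big(2^{P_\delta(A)+1}-1\big)\qquad(0<\delta<\gamma<1/2).\tag{1.1}$$

They also constructed matrices of pseudo-dimension $d$ whose dual fat-shattering dimension has order $2^d/\gamma$. Thus (1.1), with $\delta=\gamma/2$, has the right order when one only knows a scale-independent bound on the primal dimension.

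This leaves two possibilities for improvement. The primal dimension usually grows as the scale decreases, so there could be stronger inequalities that involve many scales at once. Also, the examples in [10] are not convex, whereas many standard classes are, such as Lipschitz functions, monotone functions and norm balls.

We rule out the first possibility by a construction. Up to an additive $2$, every behaviour that (1.1) and its transpose allow is attained by a single matrix (Theorem 4.1).

The second possibility does lead to better bounds, and we give examples that match them. For convex classes, the first factor in (1.1) can be replaced by $2$, even when $\delta=\gamma$ (Theorem 4.2). For $\delta<\gamma$, the base $2$ can be replaced by a smaller number, which we determine (Theorem 4.3). Finally, for convex $[0,1]$-valued classes whose dimensions are finite at every scale, we show that there are no further relations, up to constant factors in scale and value (Theorem 4.4).

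**Remark 1.1.** For $a,a^*>0$, it follows that a convex $[0,1]$-valued class with $P_\gamma=\Theta(\gamma^{-a})$ and $P^*_\gamma=\Theta(\gamma^{-a^*})$ exists if and only if $1/a-1/a^*\le1/2$.

*Outline.* Section 2 contains the definitions. Section 3 reviews earlier work and the tools we use. The results are stated in Section 4 and proved in Section 5.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $h$ denotes the binary entropy function. A *matrix* is a function $A:X\times Y\to\mathbb R$, with rows $A(x,\cdot)$ and columns $A(\cdot,y)$. The sets $X$ and $Y$ may be infinite.

**Definition 2.1 (Shattered sets).** Let $\gamma>0$. Columns $y_1,\dots,y_m$ are *$P_\gamma$-shattered* if there are thresholds $s_1,\dots,s_m$ such that every pattern $b\in\{\pm1\}^m$ is *realized* by some row $x$, meaning that

$$b_j\big(A(x,y_j)-s_j\big)>\gamma\qquad\text{for all }j\in[m].$$

They are *$V_\gamma$-shattered* if the thresholds can be taken equal. The suprema of the possible values of $m$ are $P_\gamma(A)$ and $V_\gamma(A)$. We put $P^*_\gamma(A)=P_\gamma(A^\top)$ and $V^*_\gamma(A)=V_\gamma(A^\top)$, and we call rows of $A$ shattered if they are shattered as columns of $A^\top$.

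In [10] the inequality is strict only for $b_j=-1$. Lowering the thresholds slightly shows that the two definitions agree. Shattered columns are automatically distinct.

**Definition 2.2 (Profiles).** A *profile* is a non-increasing, right-continuous function $p:(0,\infty)\to\{0,1,2,\dots,\infty\}$ that vanishes on $[1/2,\infty)$. It is *finite* if it omits the value $\infty$. Two profiles $p,q$ are *equivalent* if, for some $K\ge1$ and all $\gamma>0$,

$$p(K\gamma)\le K(q(\gamma)+1)\quad\text{and}\quad q(K\gamma)\le K(p(\gamma)+1).$$

If $A$ has entries in $[0,1]$, then $\gamma\mapsto P_\gamma(A)$ and $\gamma\mapsto P^*_\gamma(A)$ are profiles. We call them the *primal* and *dual profile* of $A$.

**Definition 2.3 (Convex matrices).** A matrix is *convex* if its rows form a convex subset of $\mathbb R^Y$. It is *biconvex* if its transpose is convex as well.

**Definition 2.4 (Control).** Let $p,q$ be finite profiles.

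1. We say that $p$ *weakly controls* $q$ if, for some integer $C\ge1$ and all $\gamma>0$,
$$q(C\gamma)\le\gamma^{-1}\,2^{C(p(\gamma)+1)}.$$
2. We say that $p$ *strongly controls* $q$ if, for some integer $C\ge1$ and all $0<\delta\le\gamma$,
$$q(C\gamma)\le Cm\exp\big(Cm\,\delta^2/\gamma^2\big),\qquad\text{where }m=p(\delta)+1.$$

Both properties are preserved when $p$ and $q$ are replaced by equivalent profiles. To see this, apply the condition at the scales $K\gamma$ and $K\delta$ and enlarge $C$.

## 3 Known relations

### 3.1 Arbitrary matrices

Assouad's argument gives $V^*_\delta(A)\le2^{V_\delta(A)+1}-1$; see [10, Corollary 3.6]. To deduce (1.1), set

$$k(\gamma,\delta)=\Big\lceil\frac{1-2\gamma}{2(\gamma-\delta)}\Big\rceil .$$

The thresholds of $P_\gamma$-shattered rows lie in $[\gamma,1-\gamma]$. This range is covered by $k(\gamma,\delta)$ closed intervals of length $2(\gamma-\delta)$. The rows whose thresholds lie in one such interval are $V_\delta$-shattered at its midpoint, and (1.1) follows.

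This rounding argument goes back to Alon et al. [2]. It is used with $\delta=\gamma/2$ in [10, Corollary 3.8]. Aiyer et al. [1] use it with an arbitrarily small gap between the scales, to show that uniform convergence at a given scale passes to the dual class.

### 3.2 Convex matrices

Mendelson and Schechtman [12] studied symmetric convex sets of linear functionals on symmetric convex domains. In that setting, shattering amounts to a lower $\ell_1$-estimate. Their computations for $\ell_p$-balls provide some of the pairs of exponents in Remark 1.1.

For biconvex matrices, once the thresholds have been made equal, our two-scale question becomes a question about the number of vertices of a polytope lying between two cubes. Estimates of the form $m e^{\Theta(\theta^2m)}$ for such vertex numbers are classical [5, 6, 7]. The exact exponential rate is that of random access codes, found by Ambainis et al. [3]. We use these ideas in Sections 5.4 and 5.5.

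They do not apply directly when only the rows form a convex set. An entry may then lie arbitrarily far beyond its threshold and dominate any average in which it takes part. Lemmas 5.5 and 5.7 deal with this difficulty.

### 3.3 Tools

Besides the inequalities of Bernstein, Chernoff and Paley–Zygmund, we use the following facts.

* **Sauer–Shelah lemma** (see [11]). A family of more than $\sum_{i\le v}\binom ni$ patterns in $\{\pm1\}^n$ induces all patterns on some set of more than $v$ coordinates.
* **Binomial estimates.** We have $\sum_{i\le un}\binom ni\le2^{h(u)n}$ for $u\le1/2$, and $\binom nk\ge2^{h(k/n)n}/(n+1)$.
* **$\varepsilon$-net theorem** (see [11, Section 10.2]). Let $0<\varepsilon\le1/2$. The support of a finitely supported probability measure on $\mathbb R^m$ contains a set of $O(m\varepsilon^{-1}\log\varepsilon^{-1})$ points that meets every closed halfspace of measure at least $\varepsilon$.
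* **Rogers–Shephard inequality** [15]. Every convex body $L\subset\mathbb R^n$ satisfies $\mathrm{vol}(L-L)\le4^n\,\mathrm{vol}(L)$.
* **Šidák's inequality** [18]. Centered jointly Gaussian variables $Z_1,\dots,Z_n$ satisfy $\Pr[\max_i|Z_i|\le c]\ge\prod_i\Pr[|Z_i|\le c]$.
* **Gaussian concentration.** A $\Lambda$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\Pr[F\le\mathbb EF-u]\le e^{-u^2/(2\Lambda^2)}$ for $u>0$.

## 4 Our results

The first result shows that, for arbitrary matrices, (1.1) describes the relation between the two profiles up to an additive constant.

**Theorem 4.1.** Let $p,q$ be profiles such that, for all $0<\delta<\gamma<1/2$,

$$q(\gamma)\le k(\gamma,\delta)\big(2^{p(\delta)+1}-1\big)\quad\text{and}\quad p(\gamma)\le k(\gamma,\delta)\big(2^{q(\delta)+1}-1\big).$$

Then there is a matrix $A$ with entries in $[0,1]$ such that

$$P_\gamma(A)=p(\gamma)+2\quad\text{and}\quad P^*_\gamma(A)=q(\gamma)+2\qquad\text{for all }0<\gamma<1/2.$$

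For example, fix $\gamma_0\in(0,1/2)$. Let $p$ be $\infty$ below $\gamma_0$ and $0$ from $\gamma_0$ on. Let $q$ be $\infty$ on $(0,\gamma_0]$ and $k(\gamma,\gamma_0)$ on $(\gamma_0,1/2)$. The theorem gives a matrix with $P_{\gamma_0}(A)=2$ and $P^*_{\gamma_0}(A)=\infty$. For convex matrices, in contrast, there is a bound at a single scale, and it can be determined exactly.

**Theorem 4.2.** Let $d\ge1$.

1. If $A$ is convex, $\gamma>0$ and $P_\gamma(A)\le d$, then $P^*_\gamma(A)\le2^{d+2}-4$.
2. For every $0<\gamma<1/2$, there is a biconvex matrix $A$ with entries in $[0,1]$ such that $P_\gamma(A)\le d$ and $P^*_\gamma(A)=2^{d+2}-4$.

We next compare two different scales. For $0<\theta\le1$, let

$$\kappa(\theta)=1-h\Big(\frac{1-\theta}2\Big).$$

The last two parts of the following theorem say that $2^{\kappa(\theta)}$ is the optimal base when the ratio of the scales is $\theta$.

**Theorem 4.3.** There is an absolute constant $C$ such that the following holds for all $\gamma>0$, all $0<\theta\le1$ and all integers $m\ge1$.

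1. If $A$ is convex and $P_{\theta\gamma}(A)<m$, then $P^*_\gamma(A)\le Cm\,e^{C\theta^2m}$.
2. Under the same assumptions, $P^*_\gamma(A)\le Cm^C\,2^{\kappa(\theta)m}$.
3. If $\gamma<1/2$, there is a biconvex matrix $A$ with entries in $[0,1]$ such that $P_{\theta\gamma}(A)<m$ and $P^*_\gamma(A)\ge2^{\kappa(\theta)m-1}-1$.

The upper bounds in Theorems 4.2 and 4.3 do not require bounded entries. We can now give the counterpart of Theorem 4.1 for convex matrices.

**Theorem 4.4.** Let $p,q$ be finite profiles. Consider matrices with entries in $[0,1]$ whose primal profile is equivalent to $p$ and whose dual profile is equivalent to $q$.

1. There is a convex such matrix if and only if $p$ strongly controls $q$ and $q$ weakly controls $p$.
2. There is a biconvex such matrix if and only if $p$ and $q$ strongly control each other.

In both constructions, the constants of the equivalences depend only on the constants in Definition 2.4.

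**Corollary 4.5.** Let $a,a^*>0$. For matrices with entries in $[0,1]$, the following holds as $\gamma\to0$.

1. If $A$ is convex and $P_\gamma(A)=O(\gamma^{-a})$ with $a<2$, then $P^*_\gamma(A)=O(\gamma^{-2a/(2-a)})$.
2. A convex matrix with $P_\gamma=\Theta(\gamma^{-a})$ and $P^*_\gamma=\Theta(\gamma^{-a^*})$ exists if and only if $1/a-1/a^*\le1/2$. A biconvex one exists if and only if $|1/a-1/a^*|\le1/2$.
3. For $a\ge2$, there is a biconvex matrix with $P_\gamma=\Theta(\gamma^{-a})$ and $P^*_\gamma=2^{\Theta(\gamma^{-a})}$. Without convexity, such a matrix exists for every $a>0$.

## 5 Proofs

Section 5.1 treats arbitrary matrices. Section 5.2 collects three simple lemmas, which are used for the results on convex matrices in Sections 5.3–5.5.

### 5.1 Proof of Theorem 4.1

We adapt the block matrices and the merge operation of [10]. Here every row receives its own threshold, and the ranges of different rows may overlap.

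For $n\ge2$ and $0<\gamma<1/2$, let $\gamma=t_1<\dots<t_n=1-\gamma$ be equally spaced. Define

$$T_{n,\gamma}(i,\sigma)=t_i+\gamma\sigma_i\qquad(i\in[n],\ \sigma\in\{\pm1\}^n).$$

Let $\dot T_{n,\gamma}$ be this matrix with a zero row and a zero column added. We will use the following observation: in a non-negative matrix, an entry that realizes a plus sign in a shattering is positive.

**Lemma 5.1.** Write $T=T_{n,\gamma}$.

1. If $\delta<\gamma$, then $P^*_\delta(T)=n$.
2. If $\delta\ge\gamma$, then $P_\delta(\dot T)\le1$ and $P^*_\delta(\dot T)\le1$.
3. If $\delta<\gamma$ and $P_\delta(\dot T)\ge m\ge3$, then some open interval of length $2(\gamma-\delta)$ contains at least $2^{m-1}$ of the $t_i$.

*Proof.* For the first assertion, use the thresholds $t_i$.

For the second, note that the difference of two $P_\delta$-shattered columns takes two values more than $4\delta$ apart. The zero column is not shattered, and the difference of any two other columns stays in $[-2\gamma,2\gamma]$. Hence $P_\delta(\dot T)\le1$. If two rows were $P_\delta$-shattered, the patterns $(+,+)$ and $(-,+)$ would be realized by columns of $T$. The first row would then vary by more than $2\delta\ge2\gamma$ on these columns, which is impossible.

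For the third, let $s_1\le\dots\le s_m$ be the thresholds of $m$ shattered columns. Consider the patterns with a plus among $b_2,\dots,b_m$ and a minus among $b_1,b_2$. There are $2^m-2-2^{m-2}\ge2^{m-1}$ of them, and they are realized by distinct rows of $T$. Each such row $i$ satisfies $t_i+\gamma>s_2+\delta$ and $t_i-\gamma<s_2-\delta$. Thus $|t_i-s_2|<\gamma-\delta$. ∎

Let $A$ be the block-diagonal matrix, with zeros outside the blocks, that has the following blocks for every $\gamma\in(0,1/2)$:

* $T_{n,\gamma}$ for every integer $n$ with $2\le n\le q(\gamma)+2$;
* $T_{n,\gamma}^\top$ for every integer $n$ with $2\le n\le p(\gamma)+2$.

By symmetry, it suffices to prove that $P_\delta(A)=p(\delta)+2$ for $\delta<1/2$. Lemma 5.1(1) and right-continuity give

$$P_\delta(A)\ge\sup_{\delta<\gamma<1/2}p(\gamma)+2=p(\delta)+2.$$

For the upper bound, we may assume that $d=p(\delta)$ is finite. A shattered set of columns lies within one block, because some row is positive on all of it. By Lemma 5.1(2), we may assume that this block has $\gamma>\delta$.

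**Case 1: The block is $T^\top_{n,\gamma}$.** It has only $n\le p(\gamma)+2\le d+2$ columns.

**Case 2: The block is $T_{n,\gamma}$.** Put $u=2^{d+1}-1$ and $k=k(\gamma,\delta)$, so that $n\le ku+2$. Suppose an open interval of length $2(\gamma-\delta)$ contains $w$ of the $t_i$. If $k=1$, then $w\le u+2\le2u+1$. If $k\ge2$, then $2(\gamma-\delta)<(1-2\gamma)/(k-1)$, and therefore

$$w-1<\frac{n-1}{k-1}\le\frac{ku+1}{k-1}\le2u+1.$$

In both situations $w\le2u+1<2^{d+2}$. Lemma 5.1(3), with $m=d+3$, shows that at most $d+2$ columns are shattered.

This proves Theorem 4.1. ∎

### 5.2 Preliminaries for convex matrices

The first two lemmas are standard.

**Lemma 5.2.** Let $K\subseteq\mathbb R^m$ be convex and let $s\in\mathbb R^m$. Suppose that for every $b\in\{\pm1\}^m$ some $z^b\in K$ satisfies $b_j(z^b_j-s_j)\ge\gamma$ for all $j$. Then $K\supseteq s+[-\gamma,\gamma]^m$.

*Proof.* For every $w$ we have $\max_b\langle w,z^b-s\rangle\ge\gamma\|w\|_1$. Hence no hyperplane strictly separates a point of the cube from the convex hull of the $z^b$. ∎

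**Lemma 5.3.** If every row of $A$ is within sup-distance $\gamma$ of a fixed affine subspace of dimension $d$, then $P_\gamma(A)\le d$.

*Proof.* Restrict to $d+1$ columns, and let $w\ne0$ be orthogonal to the restricted subspace. Any two rows $z,z'$ satisfy $\langle w,z-z'\rangle\le2\gamma\|w\|_1$. Rows realizing a sign pattern of $w$ and its negative would violate this. ∎

The third lemma uses the pairing from the one-dimensional case of Tverberg's theorem.

**Lemma 5.4.** If $A$ is convex and $P^*_\gamma(A)\ge2N-1$, then $V^*_\gamma(A)\ge N$.

*Proof.* Let $x_1,\dots,x_{2N-1}$ be shattered with thresholds $t_1\le\dots\le t_{2N-1}$. For $i\in[N]$, choose $\lambda_i\in[0,1]$ with $\lambda_it_i+(1-\lambda_i)t_{2N-i}=t_N$. Let $x'_i$ be the same convex combination of the rows $x_i$ and $x_{2N-i}$. A column that realizes the sign $b_i$ on both of these rows also realizes it on $x'_i$, with threshold $t_N$. ∎

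### 5.3 Proof of Theorem 4.2

Put $m=d+1\ge2$ and $r=2^m-2$, so that $2^{d+2}-4=2r$.

*Upper bound.* Suppose that $2r+1$ rows are $P_\gamma$-shattered. Set aside a row with the smallest threshold and another with the largest. Apply the pairing of Lemma 5.4 to the other $2r-1$ rows. We obtain $2^m$ jointly shattered rows with thresholds $t^-\le t=\dots=t\le t^+$.

Label the first of these rows by the all-minus pattern in $\{\pm1\}^m$, the last by the all-plus pattern, and the others by the $r$ non-constant patterns. For each $j\in[m]$, choose a column that realizes the sign $b_j$ on the row labelled $b$, for every $b$. Since $t^-\le t\le t^+$, these $m$ columns are $V_\gamma$-shattered with threshold $t$. This contradicts $P_\gamma(A)\le d$.

Including the case $P_\gamma(A)=0$, it follows that every convex matrix satisfies

$$P^*_\gamma(A)\le2^{P_\gamma(A)+2}.\tag{5.1}$$

*Lower bound.* Choose distinct numbers $t_1,\dots,t_{2r}$ with $|t_i-\frac12|<\min\{\gamma/m,\ \frac12-\gamma\}$. For $\gamma'>\gamma$, define

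$$A_{\gamma'}(\lambda,y)=\langle\lambda,t\rangle+\gamma'\langle\lambda,y\rangle,$$

where $\lambda$ ranges over the probability vectors in $\mathbb R^{2r}$ and $y$ ranges over $[-1,1]^{2r}$. This matrix is biconvex, and its rows $e_1,\dots,e_{2r}$ are $P_\gamma$-shattered. Its entries lie in $[0,1]$ when $\gamma'$ is close to $\gamma$. By the upper bound, it suffices to find such a $\gamma'$ with $P_\gamma(A_{\gamma'})<m$.

Suppose there is none. Let $\gamma'\downarrow\gamma$. By compactness, we obtain probability vectors $\lambda^b$, vectors $y^1,\dots,y^m\in[-1,1]^{2r}$ and thresholds $s_j$ such that

$$b_j\big(\langle\lambda^b,t\rangle+\gamma\langle\lambda^b,y^j\rangle-s_j\big)\ge\gamma\qquad\text{for all }b\in\{\pm1\}^m,\ j\in[m].\tag{5.2}$$

If $b_j=1$ and $b_l=-1$, adding the two corresponding inequalities gives

$$2\gamma\ge\gamma\langle\lambda^b,y^j-y^l\rangle\ge2\gamma+s_j-s_l.$$

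Hence all $s_j$ have a common value $s$, and equality holds throughout. For every non-constant $b$, it follows that $(y^1_i,\dots,y^m_i)=b$ for all $i$ in the support of $\lambda^b$. By (5.2), we then also have $\langle\lambda^b,t\rangle=s$.

These $r$ supports are therefore disjoint. At most one is a singleton, because the $t_i$ are distinct. So they contain at least $2r-1$ indices in total. At each of these indices, the vector $\bar y=\frac1m\sum_jy^j$ satisfies $|\bar y_i|\le1-2/m$.

Now average (5.2) over $j$ for the all-plus pattern. Since $s$ is a convex combination of the $t_i$, we have $|\langle\lambda^b,t\rangle-s|<2\gamma/m$. Thus some index has $\bar y_i>1-2/m$. The all-minus pattern similarly gives an index with $\bar y_i<-(1-2/m)$. We have found $2r+1$ distinct indices in $[2r]$, a contradiction. ∎

### 5.4 Proof of Theorem 4.3

Let $\hat A$ be obtained from $A$ by adding all finite convex combinations of its columns. If $A$ is convex, then $\hat A$ is biconvex. We first show that this operation changes the primal dimension only by constant factors in scale and value.

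The proof selects columns of maximal volume. The convexity of volume that it uses goes back to Rogers and Shephard [16]. Claim 2 is a volume form of the Sauer–Shelah lemma, in the spirit of Rudelson and Vershynin [17].

**Lemma 5.5.** If $A$ is convex, then $P_{\delta/600}(A)\ge P_\delta(\hat A)/20$ for every $\delta>0$.

*Proof.* Let $z_1,\dots,z_m$ be $P_\delta$-shattered columns of $\hat A$, with $m\ge1$ and thresholds $s_j$. They are convex combinations of a finite set $Y_0$ of columns of $A$. We regard rows as points of $\mathbb R^{Y_0}$ and columns as linear functionals on this space.

By Lemma 5.2, for each $b\in\{\pm1\}^m$ there is a row $x_b$ with $z_j(x_b)=s_j+\delta b_j$ for all $j$. Let $K$ be the convex hull of these rows. Note that $|z_j|\le2\delta$ on $K-K$.

A tuple $J=(y_1,\dots,y_k)$ from $\mathrm{conv}(Y_0)$ defines a linear map into $\mathbb R^k$. Put

$$\rho=\delta/64,\qquad\Phi(J)=\rho^{-k}\,\mathrm{vol}_k(JK),\qquad\Phi(\emptyset)=1.$$

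By Fubini's theorem, $\mathrm{vol}_k(JK)$ is the integral of $\max y_k-\min y_k$ over the fibres of $(y_1,\dots,y_{k-1})$ in $K$. It is therefore a convex function of $y_k$, and likewise of each other entry of $J$. Repeated entries give volume zero. Consequently, the maximum of $\Phi$ over all tuples of all lengths is attained at a tuple $J$ of distinct elements of $Y_0$. Let $k$ be its length.

**Claim 1:** $k>m/10$.

Suppose that $k\le m/10$. The symmetric convex body $B=J(K-K)$ contains a translate of $JK$, and it can be covered by $9^k$ translates of $B/4$. Hence there is a family $\mathcal B$ of at least $2^m9^{-k}>2^{h(1/6)m}$ patterns such that

$$J(x_b-x_{b'})\in B/2\qquad\text{for all }b,b'\in\mathcal B.$$

By the Sauer–Shelah lemma, $\mathcal B$ induces all patterns on some $I\subseteq[m]$ of size $l>m/6\ge k$.

Given $\eta\in\{\pm1\}^I$, choose $b,b'\in\mathcal B$ extending $\eta$ and $-\eta$. Choose $v\in K-K$ with $J(x_b-x_{b'})=Jv/2$. Then

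$$u=\tfrac23(x_b-x_{b'})-\tfrac13v$$

lies in $K-K$. It satisfies $Ju=0$ and $\eta_jz_j(u)\ge2\delta/3$ for all $j\in I$.

Let $J'$ consist of $J$ followed by $(z_j)_{j\in I}$, and put $L=J'K$. By Lemma 5.2, $L-L$ contains $\{0\}\times[-2\delta/3,2\delta/3]^l$. It also contains a translate of $L$, so $2(L-L)$ contains the Minkowski sum of these two sets. The Rogers–Shephard inequality gives

$$\mathrm{vol}_k(JK)\,(4\delta/3)^l\le\mathrm{vol}\big(2(L-L)\big)\le8^{k+l}\,\mathrm{vol}(L)\le64^l\,\mathrm{vol}(L).$$

Thus $\Phi(J')\ge(4/3)^l\Phi(J)$, contradicting the choice of $J$.

**Claim 2:** Put $\tau=\rho/4$, and call a subtuple $I$ of $J$ *good* if $IK$ contains a translate of $[0,\tau]^{|I|}$. Then some good $I$ has $|I|\ge k/2$.

Let $M$ be a compact convex set, and let $M'$ be its projection along the coordinate direction $e_j$. Considering each line parallel to $e_j$ gives

$$\mathrm{vol}(M)\le\mathrm{vol}\big(M\cap(M-\tau e_j)\big)+\tau\,\mathrm{vol}(M').$$

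Here each volume is taken in the ambient space of the set, and a point in $\mathbb R^0$ has volume $1$.

Start with $JK$ and apply this inequality for $j=1,\dots,k$ in turn, each time to all sets obtained so far. For every subtuple $I$ of retained coordinates, we end with a possibly empty set $M_I$ such that $M_I+[0,\tau]^{|I|}\subseteq IK$. In particular, $M_I$ is empty unless $I$ is good. Using $\Phi(I)\le\Phi(J)$, we obtain

$$\mathrm{vol}(JK)\le\sum_{I\text{ good}}\tau^{k-|I|}\,\mathrm{vol}(IK)\le\mathrm{vol}(JK)\sum_{I\text{ good}}4^{-(k-|I|)}.$$

If every good $I$ had $|I|<k/2$, the last sum would be less than $2^k4^{-k/2}=1$. Since $\mathrm{vol}(JK)>0$, this proves Claim 2.

The two claims give more than $m/20$ columns of $A$ on which the rows contain a cube of half-side $\tau/2=\delta/512$. These columns are $P_{\delta/600}$-shattered. ∎

The next estimate is of a classical type. The use of $\varepsilon$-nets for this purpose appears in [13].

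**Lemma 5.6.** There is an absolute constant $C_0$ with the following property. For all integers $m,s\ge1$, some set of at most $C_0m\,e^{C_0m/s}$ vectors in $\{\pm1\}^m$ has a convex hull that contains $\frac1{2\sqrt s}[-1,1]^m$.

*Proof.* Split $[m]$ into $r=\lceil m/s\rceil$ groups of size at most $s$. Fix $w\in\mathbb R^m$, and let $v$ be a uniformly random sign vector. For each group $G$, the sum $\sum_{j\in G}w_jv_j$ is symmetric and has fourth moment at most $3\|w_G\|_2^4$. By the Paley–Zygmund inequality, with probability at least $3/32$ this sum is at least $\|w_G\|_2/2\ge\|w_G\|_1/(2\sqrt s)$.

The groups are independent. So each halfspace $\{v:\langle w,v\rangle\ge\|w\|_1/(2\sqrt s)\}$ has measure at least $\varepsilon=(3/32)^r$. An $\varepsilon$-net meets all these halfspaces, and by separation its convex hull contains the cube. The $\varepsilon$-net theorem gives the stated size. ∎

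**Proof of Theorem 4.3(1).** For $\theta>1/2400$, the assertion follows from (5.1), which gives $P^*_\gamma(A)\le2^{m+1}$.

Otherwise, apply Lemma 5.6 in dimension $20m$ with $s=\lfloor(2400\theta)^{-2}\rfloor$. We obtain sign vectors $v_1,\dots,v_N$, with $N\le O(m)\,e^{O(\theta^2m)}$, whose convex hull contains $1200\theta\,[-1,1]^{20m}$.

Suppose that $P^*_\gamma(A)\ge2N-1$. By Lemma 5.4, some rows $x_1,\dots,x_N$ are $V_\gamma$-shattered, say with threshold $t$. By Lemma 5.2, $\hat A$ has columns $y_1,\dots,y_{20m}$ with

$$\hat A(x_i,y_j)=t+\gamma v_i(j)\qquad\text{for all }i,j.$$

Convex combinations of these rows show that $P_{600\theta\gamma}(\hat A)\ge20m$. Lemma 5.5 then gives $P_{\theta\gamma}(A)\ge m$, a contradiction. ∎

For the second part we cannot afford the constant factors in Lemma 5.5. Instead, we use the first part to show that a random column has few large entries. This requires a weighted variant of Pajor's form [14] of the Sauer–Shelah lemma.

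**Lemma 5.7.** Let $H\subseteq\{-,+,*\}^N$ be a set of words, no two of which have the same set of minus positions. Let $u(w)$ be the number of plus signs in $w$. Let $\mathrm{sh}(H)$ be the number of sets $I\subseteq[N]$ on which $H$ induces every pattern in $\{-,+\}^I$. Then

$$\phi(H):=2^{-N}\sum_{w\in H}2^{u(w)}\le\mathrm{sh}(H).$$

*Proof.* We use induction on $N$; the case $N=0$ is trivial. Sort the words by their last letter and delete that letter, obtaining $H_-$, $H_+$ and $H_*$. The sets $H_+$ and $H_*$ are disjoint, and both $H_-$ and $H_+\cup H_*$ satisfy the hypothesis. Hence

$$\begin{aligned}\phi(H)&=\tfrac12\big(\phi(H_-)+\phi(H_+)\big)+\tfrac12\phi(H_+\cup H_*)\\&\le\tfrac12\big(\mathrm{sh}(H_-)+\mathrm{sh}(H_+)\big)+\tfrac12\,\mathrm{sh}(H_+\cup H_*).\end{aligned}$$

Clearly $\mathrm{sh}(H_+\cup H_*)\le\mathrm{sh}(H)$. A set $I$ counted for $H_-$ or $H_+$ is counted for $H$. If it is counted for both, then $I\cup\{N\}$ is counted for $H$ too. Thus $\mathrm{sh}(H_-)+\mathrm{sh}(H_+)\le\mathrm{sh}(H)$. ∎

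**Proof of Theorem 4.3(2).** If $m\le2$ or $\theta>1-1/m$, then $\kappa(\theta)m\ge m-O(\log(m+1))$, and (5.1) suffices. Otherwise, let $k\ge0$ be the largest integer such that

$$\theta':=1-2k/m\ge\theta+1/m,$$

and put $\mu=2^{-m}\binom mk$. We have $\theta'<\theta+3/m$, so concavity of $h$ gives $\kappa(\theta')\le\kappa(\theta)+h(3/(2m))$. Therefore

$$1/\mu\le(m+1)\,2^{\kappa(\theta')m}\le m^{O(1)}\,2^{\kappa(\theta)m}.$$

Let $N=\lceil C_1m^5/\mu\rceil$, where $C_1$ is a large absolute constant. It suffices to derive a contradiction from $P^*_\gamma(A)\ge2N-1$.

By Lemma 5.4, some $N$ rows are $V_\gamma$-shattered. After shifting and scaling $A$, we may assume that their threshold is $0$ and that $\gamma=1$. For each $\sigma\in\{\pm1\}^N$, fix a column whose entries $a_i(\sigma)$ in these rows satisfy $\sigma_ia_i(\sigma)>1$.

*Step 1: Few entries are large.* Put $R=2\sqrt m$. Encode the column for $\sigma$ by the word that has $-$ where $\sigma_i=-1$, has $+$ where $a_i(\sigma)>R$, and has $*$ elsewhere. Every set counted in Lemma 5.7 is then a $V_{\sqrt m}$-shattered set of rows, with threshold $\sqrt m$. By part (1), applied to the scales $\sqrt m$ and $\theta$, such a set has size $O(m)$.

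For uniformly random $\sigma$, Lemma 5.7 and Jensen's inequality show that the expected number of entries above $R$ is $O(m\log(N+1))$. The same holds for entries below $-R$.

Choose $\sigma^1,\dots,\sigma^m$ independently and uniformly. Call a row $i$ *bad* if $|a_i(\sigma^j)|>R$ for some $j$. Put $\eta=1/(8mR)$. The expected number of bad rows is $O(m^2(m+\log C_1))$, whereas $\eta\mu N\ge C_1m^{7/2}/16$. So for large $C_1$, with probability at least $3/4$ there are at most $\eta\mu N$ bad rows.

*Step 2: Averaging.* Let $a_{ij}$ be $a_i(\sigma^j)$ clipped to $[-R,R]$, and put

$$s_j=\frac1N\sum_ia_{ij},\qquad g_j=\frac1N\sum_i|a_{ij}|\ge1.$$

For $b\in\{\pm1\}^m$, let $S_b$ be the set of rows $i$ for which $(\sigma^1_i,\dots,\sigma^m_i)$ differs from $b$ in exactly $k$ places. Then $|S_b|$ is binomial with mean $\mu N$. Conditionally on $\sigma^j$, the events $i\in S_b$ are independent and have probabilities $\mu(1+\theta'b_j\sigma^j_i)$. Thus $\sum_{i\in S_b}a_{ij}$ has conditional mean $\mu N(s_j+\theta'b_jg_j)$ and conditional variance at most $2\mu NR^2$.

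By Bernstein's inequality, each of the estimates

$$\big||S_b|-\mu N\big|\le\eta\mu N,\qquad\Big|\sum_{i\in S_b}a_{ij}-\mu N(s_j+\theta'b_jg_j)\Big|\le\eta R\mu N\tag{5.3}$$

fails with probability at most $2e^{-\eta^2\mu N/5}$. There are $2^m(m+1)$ estimates, and $\eta^2\mu N\ge C_1m^2/256$. For large $C_1$, we can therefore fix an outcome in which all of them hold and at most $\eta\mu N$ rows are bad.

Remove the bad rows from each $S_b$. Then (5.3) holds with $2\eta$ in place of $\eta$, and none of the remaining entries has been clipped. The average of the remaining rows of $S_b$ is a row of $A$. Its entry in the $j$-th chosen column is within $4\eta R=1/(2m)$ of $s_j+\theta'b_jg_j$. Since $\theta'g_j-1/(2m)>\theta$, the $m$ chosen columns are $P_\theta$-shattered with thresholds $s_j$. This is the desired contradiction. ∎

**Proof of Theorem 4.3(3).** Let $N$ be the largest integer less than $2^{\kappa(\theta)m-1}$. If $N=0$, a constant matrix suffices. Otherwise, choose $\gamma'\in(\gamma,1/2)$ so close to $\gamma$ that $\theta'=\theta\gamma/\gamma'$ still satisfies $N<2^{\kappa(\theta')m-1}$. Define

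$$A(\lambda,y)=\tfrac12+\gamma'\langle\lambda,y\rangle$$

for probability vectors $\lambda\in\mathbb R^N$ and $y\in[-1,1]^N$. This matrix is biconvex, has entries in $[0,1]$, and satisfies $P^*_\gamma(A)\ge N$.

Suppose that $y^1,\dots,y^m$ are $P_{\theta\gamma}$-shattered with thresholds $\frac12+s_j$. Put $v_i=(y^1_i,\dots,y^m_i)$. At least half of all patterns $b$ satisfy $\langle b,s\rangle\ge0$. For each of them, summing the shattering inequalities over $j$ shows that $\langle b,v_i\rangle\ge\theta'm$ for some $i$.

For fixed $i$, Chernoff's bound shows that the fraction of patterns with this property is at most

$$\inf_{u>0}\big(e^{-u\theta'}\cosh u\big)^m=2^{-\kappa(\theta')m}.$$

Hence $N\ge2^{\kappa(\theta')m-1}$, a contradiction. ∎

### 5.5 Proofs of Theorem 4.4 and Corollary 4.5

The conditions in Theorem 4.4 are necessary. By (1.1) at the scales $2\gamma$ and $\gamma$, applied to $A$ and $A^\top$, the two profiles of a matrix weakly control each other. By Theorem 4.3(1), the primal profile of a convex matrix strongly controls its dual profile.

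For sufficiency we use two building blocks. Given a finite profile $q$, put

$$\beta_n(q)=\sup\{\gamma:q(\gamma)\ge n\}\in[0,1/2],$$

where $\sup\emptyset=0$. By right-continuity, $\beta_n(q)>\gamma$ if and only if $n\le q(\gamma)$. The first block is

$$L_q(x,y)=\sum_{n\ge1}\beta_n(q)\,x_ny_n,$$

where $x$ is finitely supported with $\|x\|_1\le1$, and $y\in[-1,1]^{\mathbb N}$.

The rows $e_1,\dots,e_{q(\gamma)}$ of $L_q$ are $P_\gamma$-shattered. Every column is within sup-distance $\gamma$ of the span of the functions $x\mapsto x_n$ with $n\le q(\gamma)$. Lemma 5.3 therefore gives

$$P^*_\gamma(L_q)=q(\gamma).\tag{5.4}$$

Now define the biconvex matrix

$$S\big((x,y'),(y,x')\big)=L_q(x,y)+L_p(x',y').$$

It contains $L_q$ and $L_p^\top$ as submatrices. The use of Šidák's inequality in the next proof follows Gluskin [7].

**Lemma 5.8.** If $p$ strongly controls $q$ with constant $C$, then $P_{6C\delta}(S)<30C(p(\delta)+1)$ for every $\delta>0$.

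*Proof.* Write $\beta_n=\beta_n(q)$, and put $\varepsilon=C\delta$, $n_0=C(p(\delta)+1)$ and $D=30n_0$. Let $\mathcal N$ be the finite set of all $n>8n_0$ with $\beta_n>\varepsilon$. For $n\in\mathcal N$, letting $\gamma\uparrow\beta_n/C$ in the definition of strong control gives

$$\ln(n/n_0)\le n_0\,\varepsilon^2/\beta_n^2.\tag{5.5}$$

Suppose that $D$ columns $(y^j,x'^j)$ are $P_{6\varepsilon}$-shattered. Put $v_n=\beta_n(y^1_n,\dots,y^D_n)$. On these columns, every row of $S$ has the form

$$f+z+\sum_{n\in\mathcal N}x_nv_n,\qquad f\in E,\quad\|z\|_\infty\le2\varepsilon.$$

Here $E\subseteq\mathbb R^D$ is a fixed subspace of dimension at most $9n_0$. It accounts for the first $8n_0$ terms of $L_q$ and the first $p(\delta)$ terms of $L_p$.

For $g\in E^\perp$, compare rows that realize a sign pattern of $g$ and its negative. This gives $12\varepsilon\|g\|_1\le4\varepsilon\|g\|_1+2\max_{n\in\mathcal N}|\langle g,v_n\rangle|$, where an empty maximum is $0$. Thus

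$$\max_{n\in\mathcal N}|\langle g,v_n\rangle|\ge4\varepsilon\|g\|_1.\tag{5.6}$$

Let $g$ be a standard Gaussian vector in $E^\perp$. The variance of $\langle g,v_n\rangle$ is at most $\beta_n^2D$. By (5.5),

$$\Pr\big[|\langle g,v_n\rangle|>\varepsilon D\big]\le2e^{-\varepsilon^2D/(2\beta_n^2)}\le2(n_0/n)^2.$$

For $n\in\mathcal N$, these bounds are at most $1/32$ each and sum to at most $n_0/4$. By Šidák's inequality, the left side of (5.6) is at most $\varepsilon D$ with probability at least $e^{-n_0/2}$.

On the other hand, the coordinates of $g$ have variances at most $1$, and these variances sum to $\dim E^\perp\ge0.7D$. Hence

$$\mathbb E\|g\|_1\ge\sqrt{2/\pi}\cdot0.7D>D/2.$$

The $\ell_1$-norm is $\sqrt D$-Lipschitz, so $\Pr[\|g\|_1\le D/4]\le e^{-D/32}<e^{-n_0/2}$. Some $g$ therefore has $\|g\|_1>D/4$ while the left side of (5.6) is at most $\varepsilon D$. This contradicts (5.6). ∎

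**Proof of Theorem 4.4(2).** Take $A=(1+S)/2$, which is biconvex and has entries in $[0,1]$. Equation (5.4) gives the lower bounds on both profiles. Lemma 5.8 gives both upper bounds, since transposing $S$ exchanges the roles of $p$ and $q$. ∎

If $q$ controls $p$ only weakly, we replace $L_p^\top$ by a block made of monotone functions.

**Lemma 5.9.** Suppose that $q$ weakly controls $p$ with constant $C$. There is a convex matrix $M_p$ with entries in $[0,1]$ such that, for all $\gamma>0$,

$$\tfrac12p(2\gamma)\le P_\gamma(M_p)\le2p(2\gamma)\quad\text{and}\quad P^*_\gamma(M_p)\le C'\big(q(\gamma/C)+1\big),$$

where $C'$ depends only on $C$.

*Proof.* The columns are the pairs $(u,c)\in[0,1]\times\mathbb N$. We call $[0,1]\times\{c\}$ the $c$-th *segment*, and we put $f_0(u,c)=u$.

For each $k\ge0$ with $w_k:=\beta_{2^k}(p)>0$, choose $2^k$ non-overlapping intervals of length $w_k$ in the first $r_k$ segments, where

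$$r_k=\Big\lceil\frac{2^k}{\lfloor1/w_k\rfloor}\Big\rceil\le2^{k+1}w_k+1.$$

Each interval supports a tent function with slopes $\pm1$ and height $w_k/2$. Let $F_k$ consist of the functions obtained by adding to $f_0$ a linear combination of these $2^k$ tents with coefficients in $[-1,1]$. The rows of $M_p$ are the elements of the convex hull of $f_0$ and all the sets $F_k$. On each segment, every row is non-decreasing and runs from $0$ to $1$.

Fix $\gamma$. Call $k$ *coarse* if $w_k>2\gamma$, or equivalently if $2^k\le p(2\gamma)$. For coarse $k$, the $2^k$ midpoints of its intervals are $P_\gamma$-shattered. This gives the lower bound on $P_\gamma(M_p)$. Every row is within sup-distance $\gamma$ of $f_0$ plus the span of the coarse tents. There are at most $2p(2\gamma)$ of these tents, so Lemma 5.3 gives the upper bound.

For the dual dimension, let $r$ be the largest $r_k$ with $k$ coarse, or $0$ if no $k$ is coarse. For coarse $k$, weak control at the scale $w_k/(2C)>\gamma/C$ gives

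$$2^k\le p(w_k/2)\le\frac{2C}{w_k}\,2^{C(q(\gamma/C)+1)}.$$

Therefore

$$r\le4C\cdot2^{C(q(\gamma/C)+1)}+1.\tag{5.7}$$

Divide the columns into $r+1$ groups: each of the first $r$ segments, and the union of all other segments. On the last group, every row is within $\gamma$ of $f_0$. So if $(u,c)$ and $(u',c')$ lie in the same group and $u\le u'$, every row $f$ satisfies $f(u,c)\le f(u',c')+2\gamma$. Two columns from the same group thus cannot realize patterns that are incomparable in the coordinatewise order.

If $n$ rows are $P_\gamma$-shattered, the patterns with exactly $\lfloor n/2\rfloor$ plus signs must consequently be realized in different groups. Hence $2^{\lfloor n/2\rfloor}\le\binom n{\lfloor n/2\rfloor}\le r+1$, and (5.7) completes the proof. ∎

**Proof of Theorem 4.4(1).** Let the column set of $A$ be the disjoint union of those of $L_q$ and $M_p$. Let its rows be all concatenations of a row of $\frac12+L_q$ with a row of $M_p$. Then $A$ is convex, has entries in $[0,1]$, and contains both blocks as submatrices. By Lemma 5.9 and (5.4),

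$$P_\gamma(A)\ge\tfrac12p(2\gamma)\quad\text{and}\quad P^*_\gamma(A)\ge q(\gamma).$$

Splitting a shattered set of columns between the two blocks gives $P_\gamma(A)\le P_\gamma(L_q)+P_\gamma(M_p)$. Since $L_q$ is a submatrix of $S$, Lemmas 5.8 and 5.9 show that the primal profile is equivalent to $p$.

If $n$ rows of $A$ are $P_\gamma$-shattered, the columns of one block realize at least $2^{n-1}$ of the patterns. By the Sauer–Shelah lemma, that block shatters at least $(n-1)/2$ of the rows. Thus

$$P^*_\gamma(A)\le2\max\{q(\gamma),\,P^*_\gamma(M_p)\}+1.$$

By Lemma 5.9, the dual profile is equivalent to $q$. ∎

**Proof of Corollary 4.5.** For the first assertion, apply Theorem 4.3(1) with $\theta\gamma=\gamma^{2/(2-a)}$. We may take $m=O(\gamma^{-2a/(2-a)})$, and then $\theta^2m=O(1)$. This also proves that the conditions in the second assertion are necessary, because $1/a-1/a^*\le1/2$ holds automatically when $a\ge2$.

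For the constructions, let $p(\gamma)=\lceil\gamma^{-a}\rceil$ on $(0,1/2)$. Let $\delta\le\gamma<1/2$ and $m=p(\delta)+1$.

* If $a<2$, write $\delta=u\gamma^{2/(2-a)}$. Then
$$m\,e^{m\delta^2/\gamma^2}\ge\gamma^{-2a/(2-a)}\,u^{-a}e^{u^{2-a}},$$
and $u^{-a}e^{u^{2-a}}$ has a positive infimum over $u>0$. So $p$ strongly controls $\lceil\gamma^{-a^*}\rceil$ whenever $a^*\le2a/(2-a)$.
* If $a\ge2$, then $m\delta^2/\gamma^2\ge\gamma^{-a}$. So $p$ strongly controls $2^{p(\gamma)}$, and also every power of $1/\gamma$.

Here all profiles are understood to vanish from $1/2$ on. Any two profiles given by positive powers of $1/\gamma$ weakly control each other, and $2^{p(\gamma)}$ strongly controls the smaller profile $p$. Theorem 4.4 now yields all the convex and biconvex matrices claimed. The final statement follows from Theorem 4.1 with $q(\gamma)=2^{p(\gamma)}$ on $(0,1/2)$. ∎
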